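# Linear Speedup at the Horizon Threshold in Cooperative Multi-Agent Reward-Free Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ agents that explore an unknown tabular MDP without rewards, in $\rho$ parallel phases. The MDP has $S$ states, $A$ actions and horizon $H$. Barnea, Levy and Mansour showed that $H$ phases and $\tilde O(S^6AH^6/\epsilon^2)$ agents yield an $\epsilon$-optimal policy for every reward. They asked whether the excess over the sequential rate is a price of parallelism.

We show that it is not. For every $\rho\ge H-1$ and every $\epsilon\in(0,H]$, a polynomial-time algorithm succeeds with $\tilde O(1+S^2AH^3/(\rho\epsilon^2))$ agents, the sequential minimax rate divided by $\rho$. In particular, $H-1$ phases and $\tilde O(S^2AH^2/\epsilon^2)$ agents suffice. The threshold $H-1$ is exact: with fewer phases, the number of agents must be at least quadratic in $A$. Below the threshold we keep the optimal leading term. When $2\le\rho\le H/2$ divides $H$, we show that the additional cost is $\rho A^{H/\rho}/\epsilon$, up to a polynomial in $S$ and logarithms.

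## 1 Introduction

In reward-free exploration [8], a learner collects data from an MDP and must later plan for any reward it is given. Barnea, Levy and Mansour [3] introduced a cooperative version of this task, with two resources. The *parallel time* $\rho$ is the number of phases. The *agent complexity* $m$ is the number of episodes run simultaneously in a phase.

A sequential learner needs $\tilde\Theta(S^2AH^3/\epsilon^2)$ episodes [10, 15]. The best possible outcome is therefore a *linear speedup*, in which $m\rho$ is of this order. The algorithm of [3] uses $H$ phases and exceeds this order by a factor of $S^4H^4$.

**Our contributions.** We remove this factor, and we find the smallest number of phases at which a linear speedup holds for all parameters.

- **Upper bound.** For every $\rho\ge H-1$, our algorithm ST-MARFE attains a linear speedup over the whole range of $\epsilon$, using deterministic Markov policies (Theorem 3.1). When $S$ is at least logarithmic and $\epsilon$ is small, its agent complexity is optimal up to a constant. For $2\le\rho\le H$, it needs $\tilde O(S^3HA^{\lceil H/\rho\rceil}/\epsilon)$ additional agents (Theorem 3.2).
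- **Lower bound.** With $\rho\le H-2$ phases, every algorithm needs $\Omega(SA^2/(\rho\epsilon))$ agents. If $2\le\rho\le H/2$ divides $H$, it needs $\Omega(S\rho A^{H/\rho}/\epsilon)$ agents (Theorem 4.1).

| Result | Phases | Agents per phase, without logarithms |
|---|---|---|
| Barnea et al. [3] | $H$ | $S^6AH^6/\epsilon^2$ |
| Li et al. [9] | about $H$ | $S^2AH^3/\epsilon^2+\mathrm{poly}(S,A,H)/\epsilon$ |
| [9], with the last batch split | about $2H$ | $S^2AH^2/\epsilon^2+\mathrm{poly}(S,A,H)/\epsilon$ |
| **Theorem 3.1** | $H-1$ | $S^2AH^2/\epsilon^2$ |
| Lower bound implied by [15] | $H-1$ | $S^2AH^2/\epsilon^2$ |

The analysis has two new parts. First, a softly thresholded empirical model predicts occupancies within a constant factor, although its threshold is only logarithmic in $H$. Second, we measure progress separately along each trajectory. A trajectory that falls behind in one phase loses one timestep, rather than the rest of the episode.

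### 1.1 Related Work

**Reward-free.** Jin et al. [8] formulated the problem, and Ménard et al. [10] obtained the rate $\tilde O(S^2AH^3/\epsilon^2)$ with a sequential algorithm. Ridel and Cohen [15] proved the following matching bound, for a universal constant $C_0$. If
$$A\ge2,\qquad S\ge C_0\log_2A,\qquad H\ge C_0\log_2S,\qquad \epsilon\le\min\{1/5,H/48\},\tag{1}$$
then every reward-free algorithm with success probability at least $1/2$ uses $\Omega(S^2AH^3/\epsilon^2)$ episodes in expectation.

**Cooperative Multi-Agent RL.** Besides [3], the closest work is that of Li et al. [9]. They estimate occupancies one layer at a time and then collect one batch of $\tilde O(S^2AH^3/\epsilon^2)$ episodes. Their occupancy estimate discards pairs with fewer than order $H^3S^3A^3$ visits, so their total is optimal only for polynomially small $\epsilon$.

Qiao and Wang [13] use $H$ deployments and $\tilde O(S^2AH^5/\epsilon^2)$ episodes under a reachability assumption, and in [14] they treat batched learning in Markov games. Zhang et al. [17] minimize regret in $O(H+\log\log K)$ batches over $K$ episodes. Lower bounds on the number of batches appear in [3, 7, 17].

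**Additional related work.** Designing exploration by inverse-count rewards in a truncated empirical model, and analyzing the design by a logarithmic potential, comes from [9, 16, 17]. The models of [16, 17] keep a transition once it has been seen $\tilde\Theta(H^2)$ times. Subtracting a constant from every count, as we do, is known in language modeling as absolute discounting [12]. We also use the composition and change-of-measure properties of Rényi divergence (see [11]), the total-variance argument of [2], and the count concentration argument of [5].

## 2 Preliminaries

**Markov Decision Process.** The MDP has state set $\mathcal S$, action set $\mathcal A$, a fixed initial state $s_0$, timesteps $0,\dots,H-1$, and unknown transitions $P_h(s'\mid s,a)$. We assume $A,H\ge2$. Rewards $r_h(s,a)$ lie in $[0,1]$.

Only the first $L=H-1$ transitions affect the return. We set
$$\mathcal X=\{0,\dots,L-1\}\times\mathcal S\times\mathcal A,$$
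and write $P(\cdot\mid x)=P_h(\cdot\mid s,a)$ for $x=(h,s,a)$.

**Policies and values.** Let $\Pi$ be the set of deterministic Markov policies. We write $V^\pi_{P,r}$ for the expected total reward of $\pi$, and $V^\star_{P,r}$ for its maximum.

**Occupancy measures.** A *kernel* $R$ assigns to each $x\in\mathcal X$ a nonnegative vector $R(\cdot\mid x)$ of total mass at most one. The missing mass terminates the episode. We write $q(x\mid\pi,R)$ for the probability that $\pi$ visits $x$ under $R$.

**Cooperative reward-free exploration.** In each phase $t=0,\dots,\rho-1$, the algorithm assigns a policy to each of $m$ agents, using the data from earlier phases. The agents run independent episodes and do not communicate during the phase.

The algorithm finally outputs dynamics $\hat P$. It is *$(\epsilon,\delta)$-correct* if, for every $P$, with probability at least $1-\delta$,
$$V^\star_{P,r}-V^{\hat\pi_r}_{P,r}\le\epsilon\quad\text{for all }r,\qquad\text{where }\hat\pi_r\in\arg\max_{\pi\in\Pi}V^\pi_{\hat P,r}.$$

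**Notation.** Let $z_+=\max\{z,0\}$ and $1/0=\infty$. Set
$$M=m\rho,\qquad p=\ln(4HM),\qquad \iota=\ln(4S^2AHM/\delta).$$
The notation $\tilde O$ hides powers of $\iota$, which includes the logarithm of the number of agents.

## 3 Upper Bound

Three difficulties arise with $H-1$ equal phases.

1. There are no spare phases for a final round of estimation. Early layers must be refined while later ones are still being discovered.
2. The usual way to predict occupancies within a constant factor is to estimate every retained transition within a factor $1\pm1/H$. This takes about $H^2$ observations per transition.
3. Permanently discarding rare states loses probability mass in every layer, and each loss can cost $H$ in value.

Our algorithm explores all layers in every phase and never discards a state permanently.

Let $N_t(x)$ be the number of visits to $x$ before phase $t$. Let $\hat P_t(\cdot\mid x)$ be the empirical next-state distribution, taken to be uniform if $N_t(x)=0$. The algorithm plans in the kernel
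$$\underline P_t(s'\mid x)=\bigl(1-\gamma_t(x,s')\bigr)\,e^{-5S\theta_t(x)}\,\bigl(\hat P_t(s'\mid x)-\theta_t(x)\bigr)_+,\qquad \theta_t(x)=\frac{2p\iota}{N_t(x)}.\tag{2}$$
In *plain mode*, $\gamma_t\equiv0$. In *switching mode*, which is used below the threshold,
$$\gamma_t(x,s')=\min\bigl\{1,\ \theta_t(x)\bigl(S+1/\hat P_t(s'\mid x)\bigr)\bigr\}.$$

A *greedy step* on a counter $D:\mathcal X\to[1,\infty)$ finds a policy $\pi\in\Pi$ maximizing
$$\sum_x \frac{q(x\mid\pi,\underline P_t)}{D(x)},$$
and then adds $q(\cdot\mid\pi,\underline P_t)$ to $D$. We call the maximum the *gain* of the step. A step takes $O(S^2AH)$ operations by dynamic programming.

**Algorithm 1: Soft-Thresholded Multi-Agent Reward-Free Exploration (ST-MARFE)**

*Input:* an even number $m$ of agents, $\rho$, $\delta$, and a mode.

Initialize $D\equiv1$. For $t=0,\dots,\rho-1$:

1. Compute $\underline P_t$ by (2).
2. **Explorers.** Make $m/2$ greedy steps on $D$, and give each resulting policy to one agent. This counter is never reset.
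3. **Samplers.** Make $M^2$ greedy steps on a fresh counter $D'\equiv1$, with gains $g_0,\dots,g_{M^2-1}$. Choose $i\in\{M,\dots,M^2-1\}$ minimizing $ig_i$. Each of the other $m/2$ agents independently draws one of the first $i$ policies uniformly.
4. Run all agents. After each transition $(x,s')$, an agent *switches* with probability $\gamma_t(x,s')$. Once it has switched, it plays uniformly random actions for the rest of its episode.

Output $\hat P=\hat P_\rho$.

In the next two theorems, $C$ is a universal constant, $\epsilon\in(0,H]$ and $\delta\in(0,1)$.

**Theorem 3.1.** *Let $\rho\ge H-1$. In plain mode, ST-MARFE is $(\epsilon,\delta)$-correct whenever*
$$m\ge C\left(\frac{SAH^3(S+\iota)}{\rho\,\epsilon^2}+\frac{S^2AH^2\,\iota p^4}{\rho\,\epsilon}\right).$$

**Theorem 3.2.** *Let $2\le\rho\le H$. In switching mode, ST-MARFE is $(\epsilon,\delta)$-correct whenever*
$$m\ge C\left(\frac{SAH^3(S+\iota)}{\rho\,\epsilon^2}+\frac{S^3HA^{\lceil H/\rho\rceil}\,\iota p^6}{\epsilon}\right).$$

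**Discussion.** The right-hand sides depend on $m$ only through logarithms. Since $\epsilon\le H$, both terms of Theorem 3.1 are $\tilde O(S^2AH^3/(\rho\epsilon^2))$. Under (1), the theorem is therefore optimal up to logarithms. If also $S\ge\iota$ and $\epsilon\iota p^4\le H$, its bound is $O(S^2AH^3/(\rho\epsilon^2))$, which matches [15] up to a constant.

In plain mode every agent executes a policy in $\Pi$, as in [3]. In switching mode an agent keeps one bit of memory. The running time is $O(\rho M^2S^2AH)$ in both modes.

### 3.1 Analysis

This section outlines the argument. The full proofs are in Appendix A.

**Key step: comparing occupancies without a loss in $H$.** For nonnegative vectors, write $R\preceq W$ if $R$ vanishes wherever $W$ does and
$$\sum_{s:W(s)>0}W(s)\left(\frac{R(s)}{W(s)}\right)^p\le1.\tag{3}$$
For kernels, we require this in every row. Because the right-hand side is exactly $1$, the relation passes from single transitions to whole trajectories without loss. Hölder's inequality then gives
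$$q(x\mid\pi,R)\le e\,q(x\mid\pi,W)+1/M.$$

We prove that $P^\circ_t\preceq\underline P_t\preceq(1-\gamma_t)P$. Here $P^\circ_t$ follows the true dynamics, except that it stops at $x$ with probability $\tilde O(S/N_t(x))$.

**The frontier.** Fix a policy, and let $T_t$ be the timestep at which its trajectory is stopped under $P^\circ_t$. These times can be coupled so that $0=T_0\le T_1\le\dots\le T_\rho\le L$. Phase $t$ *stalls* if $T_{t+1}=T_t<L$.

The explorers share one counter across all phases. A single potential therefore bounds the expected *total* number of stalls, by $\tilde O(S^2AH/m)$.

**Closing the gap: from the frontier to values.** Consider the reward at timestep $\ell$. Unless there are many stalls, the samplers cover the preceding transitions during at least half of the last $\rho-\ell+1$ phases. The main error for this reward is then of order
$$\sqrt{\frac{SAH(S+\iota)}{m(\rho-\ell+1)}}.$$
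The last layers receive few samples, but they affect few rewards. Summing over $\ell$ gives the leading term of Theorem 3.1.

In switching mode, agents begin to act randomly near the frontier. This lets the frontier advance about $\lceil H/\rho\rceil$ timesteps per phase, and gives Theorem 3.2.

## 4 Lower Bound

The next theorem allows arbitrary randomized, history-dependent policies. It holds even for a single reward that is known in advance.

**Theorem 4.1.** *Let $S\ge2$, and let $j\ge1$ be an integer with $\tau:=H-1-j\rho\ge1$. If $\epsilon\le\tau/8$, every $(\epsilon,1/8)$-correct algorithm with $\rho$ phases has*
$$m\ge\frac{(S-1)\,\tau^2A^{j+1}}{192\,\rho\,\epsilon}.$$

*Proof sketch.* We place $S-1$ copies of the hidden-key dynamics of [3] behind an entrance of probability $\eta=8\epsilon/\tau$. Each copy receives at most $n=m\eta/(S-1)$ agents per phase in expectation. Beyond $j$ symbols, a phase uncovers only $O(n/A^{j+1})$ further symbols of a key in expectation. The algorithm needs order $\tau$ such further symbols in total, which forces $n=\Omega(\tau A^{j+1}/\rho)$. Appendix B gives the proof. ∎

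**Remark 4.2.** Let $\epsilon\le1/8$. Three choices of $j$ are of interest.

- For $\rho\le H-2$, the choice $j=1$ gives $m=\Omega(SA^2/(\rho\epsilon))$. Thus $H-1$ is the least number of phases that permits an agent complexity nearly linear in $A$.
- If $\rho$ is a proper divisor of $H-1$, choosing $j$ so that $\tau=\rho$ gives $\Omega(S\rho A^{(H-1)/\rho}/\epsilon)$. At confidence $7/8$, this exceeds the bound of [3] by a factor of order $S\rho^2/\epsilon$.
- If $2\le\rho\le H/2$ divides $H$, choosing $j$ so that $\tau=\rho-1$ gives $\Omega(S\rho A^{H/\rho}/\epsilon)$. Since $H/\rho\le\log_2m$ in Theorem 3.2, this matches its second term up to $S^2$ and logarithms.

## 5 Discussion and Future Work

From $H-1$ phases on, parallel reward-free exploration is as sample-efficient as sequential exploration, up to logarithms. This answers the question of [3].

Below the threshold, our bounds are not tight in every parameter. The additional term has a gap of $S^2$, and of up to one more factor of $A$ when $\rho$ does not divide $H$. We also do not know whether Markov policies suffice for Theorem 3.2.

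## A Upper Bound

Sections A.1–A.5 apply to both modes. Since $M,H\ge2$, we have
$$2\le p\le\iota,\qquad e^{1-p}\le1/M,\qquad \ln(1+M)\le p,\qquad 1+\ln H\le p.$$

### A.1 Definitions

For each agent, consider its probability of visiting $x$, conditional on the earlier phases. For a sampler, this probability averages over its draw of a policy. We use three cumulative quantities.

- $\bar N_t(x)$ is the sum of these probabilities over all agents of phases $0,\dots,t-1$.
- $U_t(x)\le\bar N_t(x)$ is the same sum over explorers only, counting only visits made before switching.
- $D_t$ is the explorers' counter after phases $0,\dots,t-1$.

Define
$$\omega_t(x,s')=\theta_t(x)\Bigl(S+\frac1{P(s'\mid x)}\Bigr),\qquad c_t=\min\{1,30p\,\omega_t\},\qquad P_t^\circ=(1-c_t)P.$$
The function $c_t$ is nonincreasing in $t$, and $c_0\equiv1$. With $\beta=120p^2S\iota$,
$$\sum_{s'}P(s'\mid x)\,c_t(x,s')\le\min\{1,60pS\theta_t(x)\}=\min\{1,\beta/N_t(x)\}=:b_t(x).\tag{4}$$
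The squared Hellinger error of the output is
$$d(x)^2=\sum_{s'}\Bigl(\sqrt{\hat P(s'\mid x)}-\sqrt{P(s'\mid x)}\Bigr)^2\le2.$$

### A.2 The Good Event

**Lemma A.1.** *With probability at least $1-\delta$, the following hold for all $t\le\rho$, $x$ and $s'$:*
$$\Bigl(\sqrt{\hat P_t(s'\mid x)}-\sqrt{P(s'\mid x)}\Bigr)^2\le\frac{\iota}{N_t(x)}=\frac{\theta_t(x)}{2p},\tag{5}$$
$$d(x)^2\le\frac{2(S+\iota)}{N_\rho(x)},\qquad N_t(x)\ge\frac{\bar N_t(x)}2-\iota.\tag{6}$$

*Proof.* Draw in advance an i.i.d. sequence of next states for each $x$, and let successive visits to $x$ read successive entries. Fix a sample size $n\le M$. We use that squared Hellinger distance is at most KL divergence [4].

By Chernoff's bound [6], the binary KL divergence between an empirical frequency and its mean exceeds $\iota/n$ with probability at most $2e^{-\iota}$. This gives (5). Lemma C.4 gives the first part of (6), with failure probability at most $e^{-\iota}$ for each $x$ and $n$.

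If $I$ is a visit indicator with conditional mean $\alpha$, then $\mathbb E e^{-I}=1-(1-1/e)\alpha\le e^{-\alpha/2}$. Iterating over the agents gives $\mathbb E e^{\bar N_t(x)/2-N_t(x)}\le1$. By Markov's inequality, the second part of (6) fails with probability at most $e^{-\iota}$ for each $x$ and $t\ge1$.

The total failure probability is at most $4S|\mathcal X|Me^{-\iota}\le\delta$. ∎

From now on, fix a run of the algorithm in this event. For $z\ge2\iota$, (6) gives
$$\min\Bigl\{1,\frac z{N_t(x)}\Bigr\}\le\frac{2z}{N_t(x)+z}\le\frac{4z}{\bar N_t(x)+1}.$$
Taking $z=\beta$ and $z=2(S+\iota)$, and noting that $S+\iota\le\beta$, we obtain
$$b_t(x)\le\frac{4\beta}{\bar N_t(x)+1},\qquad d(x)^2\le\frac{16(S+\iota)}{\bar N_\rho(x)+1},\qquad d(x)^2\le2b_\rho(x).\tag{7}$$

### A.3 Bounding $\underline P_t$ with the True Dynamics

**Lemma A.2.** *We have $P_t^\circ\preceq\underline P_t\preceq(1-\gamma_t)P$. In switching mode, also $\gamma_t\ge c_t/(90p)$.*

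*Proof.* Fix $t$ and $x$ and omit them from the notation. If $N_t(x)=0$, then $P^\circ=\underline P=0$, and $\gamma=1$ in switching mode, so the claims hold. Assume $N_t(x)>0$.

*The switching probability.* By (5), $\hat P\le2P+\theta/2$ and $P\le2\hat P+\theta/2$ in every coordinate. The first inequality gives $\theta/\hat P\ge\frac13\min\{1,\theta/P\}$. Hence, in switching mode,
$$\gamma\ge\tfrac13\min\{1,\omega\}\ge c/(90p).$$
If $P\le\theta$, then $\omega\ge1\ge\gamma$. Otherwise the second inequality gives $\hat P\ge P/4$. In both cases and both modes, $\gamma\le4\omega$.

*The upper relation.* Relation (3) is preserved if we decrease its left side. It is also preserved if we multiply both sides coordinatewise by a vector in $[0,1]^{\mathcal S}$.

By (5), Lemma C.2 applies with $Q=\hat P$ and $W=P$. It gives $e^{-5S\theta}(\hat P-\theta)_+\preceq P$. Multiplying by $1-\gamma$ gives the upper relation.

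*The lower relation.* Let $W=(\hat P-\theta)_+$, whose mass lies in $[1-S\theta,1]$. In every coordinate,
$$|\sqrt W-\sqrt P|\le\sqrt\theta+\sqrt{\theta/(2p)}\le\tfrac32\sqrt\theta.$$
So Lemma C.2 applies with $Q=P$ and parameter $5p\theta$, and gives $e^{-25pS\theta}(P-5p\theta)_+\preceq W$. Multiplying by $(1-\gamma)e^{-5S\theta}$ yields
$$(1-\gamma)\,e^{-(25p+5)S\theta}\,(1-5p\theta/P)_+\,P\ \preceq\ \underline P.$$
The first three factors lie in $[0,1]$. Their product is therefore nonnegative and at least
$$1-4\omega-(25p+5)S\theta-5p\theta/P\ \ge\ 1-(25p+9)\omega\ \ge\ 1-30p\,\omega.$$
Thus it is at least $1-c$, which proves $P^\circ\preceq\underline P$. ∎

For the rest of this appendix, fix any $\pi\in\Pi$. It may depend on the data. Write $q_t^\circ(x)=q(x\mid\pi,P_t^\circ)$ and $\underline q_t(x)=q(x\mid\pi,\underline P_t)$. By Lemmas A.2 and C.1 and the monotonicity of $c_t$,
$$q_t^\circ(x)\le q_u^\circ(x)\le e\,\underline q_u(x)+1/M\qquad\text{for }t\le u.\tag{8}$$

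### A.4 The Frontier Rarely Stalls

Draw a fresh trajectory of $\pi$ under $P$, and let $x_h=(h,s_h,\pi_h(s_h))$. Independently, draw $Z_0,\dots,Z_{L-1}$ i.i.d. uniform on $[0,1)$. All probabilities in the rest of this appendix refer to this experiment, with the run of the algorithm held fixed. Let $\mathcal F_h$ be generated by $s_0,\dots,s_h$ and $Z_0,\dots,Z_{h-1}$.

Define the *frontier*
$$T_t=\min\{h<L: Z_h<c_t(x_h,s_{h+1})\},$$
with $T_t=L$ if this set is empty. Then $0=T_0\le T_1\le\dots\le T_\rho$. The event $\{T_t\ge h\}$ lies in $\mathcal F_h$, and
$$\Pr(x_h=x,\ T_t\ge h)=q_t^\circ(x)\quad\text{for }x\text{ at timestep }h.$$
Set
$$\xi_t=12\beta\sum_x\frac{q_t^\circ(x)}{D_{t+1}(x)},\qquad \Xi=\frac{144p\beta|\mathcal X|}{m}=O\Bigl(\frac{S^2AH\iota p^3}{m}\Bigr).$$

**Lemma A.3.** *We have $D_t\le3(U_t+1)$ for $t\le\rho$. Moreover,*
$$\Pr(T_{t+1}=T_t<L)\le\xi_t\quad\text{for }t<\rho,\qquad\text{and}\qquad\sum_{t<\rho}\xi_t\le\Xi.$$

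*Proof.* An explorer with policy $\pi'$ in phase $u$ visits $x$ before switching with probability $q(x\mid\pi',(1-\gamma_u)P)$. By Lemmas A.2 and C.1, its addition to $D(x)$ is at most $e$ times this probability, plus $1/M$. Summing over the explorers gives $D_t\le2+eU_t\le3(U_t+1)$.

Together with (7), this gives $b_t\le12\beta/D_t$. A stall at timestep $h$ requires $T_t\ge h$ and $Z_h<c_{t+1}(x_h,s_{h+1})$. So, by (4),
$$\Pr(T_{t+1}=T_t<L)\le\sum_xq_t^\circ(x)\,b_{t+1}(x)\le\xi_t.$$

Throughout phase $t$ the counter is at most $D_{t+1}$. Each of the $m/2$ explorer gains of that phase is therefore at least $\sum_x\underline q_t(x)/D_{t+1}(x)$. By Lemma C.3, the explorer gains of all phases sum to at most $2p|\mathcal X|$. Using (8) and $D_{t+1}\ge1$,
$$\sum_{t<\rho}\sum_x\frac{q_t^\circ(x)}{D_{t+1}(x)}\le\frac{4ep|\mathcal X|}m+\frac{\rho|\mathcal X|}M\le\frac{12p|\mathcal X|}m.\qquad∎$$

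### A.5 The Estimated and True Dynamics Have Similar Values

Let $\Gamma=1728(S+\iota)|\mathcal X|/m$.

**Lemma A.4.** *For $0\le t<\rho$, we have $\sum_xq_t^\circ(x)\,d(x)^2\le\Gamma/(\rho-t)$.*

*Proof.* Consider the samplers of a phase $u\ge t$. By Lemma C.3,
$$\sum_ig_i\le2|\mathcal X|\ln(1+M^2)\le6|\mathcal X|\ln M.$$
Since $\sum_{i=M}^{M^2-1}1/i\ge\ln M$, the chosen index satisfies $ig_i\le6|\mathcal X|$.

Let $\nu_u$ be the average occupancy of the first $i$ policies under $\underline P_u$, and let $y_u=\nu_u+1/M$. After $i\ge M$ steps, the fresh counter equals $1+i\nu_u\le iy_u$. By the definition of $g_i$, we get $\sum_x\underline q_u(x)/y_u(x)\le6|\mathcal X|$. Then (8) gives
$$\sum_x\frac{q_t^\circ(x)}{y_u(x)}\le(6e+1)|\mathcal X|\le18|\mathcal X|.\tag{9}$$

By Lemmas A.2 and C.1, $y_u(x)$ is at most $e$ times the probability that a sampler of phase $u$ visits $x$, plus $2/M$. Hence
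$$\frac m2\sum_{u=t}^{\rho-1}y_u(x)\le e\bar N_\rho(x)+1\le3(\bar N_\rho(x)+1).$$
The inequality between arithmetic and harmonic means now gives
$$\frac1{\bar N_\rho(x)+1}\le\frac{6}{m(\rho-t)^2}\sum_{u=t}^{\rho-1}\frac1{y_u(x)}.$$
Multiply by $16(S+\iota)q_t^\circ(x)$, sum over $x$, and apply (7) and (9). ∎

Fix any reward $r$ and any $\ell\in\{1,\dots,L\}$. For $h\le\ell$, let $v_h(s)$ be the expected reward of $\pi$ at timestep $\ell$ alone, given $s_h=s$, under $P$. Define $\hat v_h$ likewise under $\hat P$. Both take values in $[0,1]$, and $v_\ell=\hat v_\ell$.

Let $\Delta_\ell=|v_0(s_0)-\hat v_0(s_0)|$. The reward at timestep $0$ does not depend on the dynamics, so
$$|V^\pi_{P,r}-V^\pi_{\hat P,r}|\le\sum_{\ell=1}^L\Delta_\ell.\tag{10}$$

**Lemma A.5.** *For $0\le t<\rho$, let $\sigma=\min\{T_t+1,\ell\}$ and $Y=|v_\sigma(s_\sigma)-\hat v_\sigma(s_\sigma)|$. Then*
$$\Delta_\ell\le14\sqrt{\frac\Gamma{\rho-t}}+\mathbb EY.$$
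*Moreover, $Y\le\mathbf 1\{\sigma<\ell\}$ and $Y\le\mathbb E\bigl[\sum_{h=\sigma}^{\ell-1}d(x_h)\mid\mathcal F_\sigma\bigr]$.*

*Proof.* For $h<\ell$ we have $\{\sigma>h\}=\{T_t\ge h\}$, so $\sigma$ is a stopping time. Define
$$\zeta_h=\mathbb E[\hat v_{h+1}(s_{h+1})\mid\mathcal F_h]-\hat v_h(s_h)=\sum_{s'}(P-\hat P)(s'\mid x_h)\,\hat v_{h+1}(s'),$$
and let $\mathrm{Var}_h=\mathrm{Var}(\hat v_{h+1}(s_{h+1})\mid\mathcal F_h)$.

Write $\hat P-P=2\sqrt P(\sqrt{\hat P}-\sqrt P)+(\sqrt{\hat P}-\sqrt P)^2$, and center $\hat v_{h+1}$ at its mean under $P(\cdot\mid x_h)$. Cauchy–Schwarz gives
$$|\zeta_h|\le2d(x_h)\sqrt{\mathrm{Var}_h}+d(x_h)^2.\tag{11}$$

Let $G=\mathbb E\sum_{h<\sigma}|\zeta_h|$ and $B=\mathbb E\sum_{h<\sigma}d(x_h)^2$. Lemma A.4 gives $B\le\Gamma/(\rho-t)$. By optional stopping,
$$\mathbb Ev_\sigma(s_\sigma)=v_0(s_0),\qquad \mathbb E\hat v_\sigma(s_\sigma)=\hat v_0(s_0)+\mathbb E\sum_{h<\sigma}\zeta_h.$$
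Hence $\Delta_\ell\le G+\mathbb EY$.

Next,
$$\mathrm{Var}_h\le\mathbb E[\hat v_{h+1}(s_{h+1})^2\mid\mathcal F_h]-\hat v_h(s_h)^2+2|\zeta_h|.$$
Telescoping gives $\mathbb E\sum_{h<\sigma}\mathrm{Var}_h\le1+2G$. By (11) and Cauchy–Schwarz,
$$G\le2\sqrt{B(1+2G)}+B\le2\sqrt B+G/2+5B.$$
So $G\le4\sqrt B+10B$. This proves the first claim when $B\le1$. When $B>1$, the claim follows from $\Delta_\ell\le1$.

The first bound on $Y$ holds because $v_\ell=\hat v_\ell$. For the second, note that
$$v_\sigma(s_\sigma)-\hat v_\sigma(s_\sigma)=\mathbb E\Bigl[\sum_{h=\sigma}^{\ell-1}\zeta_h\Bigm|\mathcal F_\sigma\Bigr],$$
and that $|\zeta_h|\le\frac12\|(P-\hat P)(\cdot\mid x_h)\|_1\le d(x_h)$. ∎

The policy $\pi$ and reward $r$ are arbitrary. If (10) is always at most $\epsilon/2$, then
$$V^\star_{P,r}\le V^{\hat\pi_r}_{\hat P,r}+\epsilon/2\le V^{\hat\pi_r}_{P,r}+\epsilon.$$
To prove either theorem, it therefore suffices to show that $\sum_\ell\Delta_\ell\le\epsilon/2$.

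### A.6 Proof of Theorem 3.1

Fix $\ell$, and let $w=\rho-\ell+1\ge1$. Apply Lemma A.5 with
$$t=\rho-\lceil w/2\rceil=\ell-1+\lfloor w/2\rfloor.$$
If $\sigma<\ell$, then $T_t\le\ell-2$. In that case at least $t-(\ell-2)\ge w/2$ of the first $t$ phases stalled. By Lemma A.3 and Markov's inequality, $\mathbb EY\le2\Xi/w$. Thus
$$\Delta_\ell\le14\sqrt{2\Gamma/w}+2\Xi/w.$$

Since $\rho\ge L$, we have $w\ge\rho(H-\ell)/L$. Also $\sum_{n=1}^Ln^{-1/2}\le2\sqrt L$ and $\sum_{n=1}^L1/n\le p$. Therefore
$$\sum_{\ell=1}^L\Delta_\ell\le40H\sqrt{\frac\Gamma\rho}+\frac{2pH\Xi}\rho
=O\left(\sqrt{\frac{SAH^3(S+\iota)}{m\rho}}+\frac{S^2AH^2\iota p^4}{m\rho}\right).$$
For a large enough $C$, this is at most $\epsilon/2$. ∎

### A.7 Proof of Theorem 3.2

We now work in switching mode. Let $\Lambda=90pS$.

**Lemma A.6.** *For $t<\rho$ and $j\ge1$,*
$$\mathbb E\bigl[b_{t+1}(x_{T_t+j})\,\mathbf 1\{T_t+j<L\}\bigr]\le\Lambda A^j\xi_t.$$

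*Proof.* Let $x$ be at a timestep $h$ with $h+j<L$. For $y=(h+j,s,\pi_{h+j}(s))$, put
$$\kappa(x,y)=\sum_{s'}P(s'\mid x)\,c_t(x,s')\,P^\pi(s_{h+j}=s\mid s_{h+1}=s')\le1.$$
Here $P^\pi$ denotes the transition probabilities of the chain induced by $\pi$. The expectation in the lemma equals
$$\sum_xq_t^\circ(x)\sum_y\kappa(x,y)\,b_{t+1}(y).$$

Suppose an explorer of a phase $u\le t$ reaches $x$ before switching. After moving to $s'$, it switches with probability $\gamma_u(x,s')\ge c_t(x,s')/(90p)$, by Lemma A.2 and monotonicity. Along any state path, its next $j$ uniform actions agree with $\pi$ with probability $A^{-j}$. It therefore visits $y$ with probability at least $\kappa(x,y)/(90pA^j)$.

Summing over these explorers, and using $\kappa\le1$ and Lemma A.3,
$$\bar N_{t+1}(y)+1\ge\frac{(U_{t+1}(x)+1)\,\kappa(x,y)}{90pA^j}\ge\frac{D_{t+1}(x)\,\kappa(x,y)}{270pA^j}.$$
By (7),
$$\kappa(x,y)\,b_{t+1}(y)\le90pA^j\cdot\frac{12\beta}{D_{t+1}(x)}.$$
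Sum over the $S$ choices of $y$, and then over $x$ with weights $q_t^\circ(x)$. ∎

**Lemma A.7.** *For $t\le\rho$ and integers $i\ge1$ and $h<L$ with $ti>h$,*
$$\Pr(T_t\le h)\le\frac{4\Lambda\Xi A^{i-1}}{ti-h}.$$

*Proof.* We first claim that $\Pr(T_{u+1}=T_u+j<L)\le\Lambda A^j\xi_u$ for all $j\ge0$. For $j=0$ this follows from Lemma A.3.

For $j\ge1$, the event $\{T_u=h'\}$ lies in $\mathcal F_{h'+j}$. Given $\mathcal F_{h'+j}$, the probability that $T_{u+1}=h'+j<L$ is at most $b_{u+1}(x_{h'+j})$, by (4). Summing over $h'$ and applying Lemma A.6 proves the claim.

Now let
$$J=\sum_{u<t}\bigl(i-(T_{u+1}-T_u)\bigr)_+\,\mathbf 1\{T_{u+1}<L\}.$$
By the claim and $A\ge2$,
$$\mathbb EJ\le\Lambda\Xi\sum_{j=0}^{i-1}(i-j)A^j\le4\Lambda\Xi A^{i-1}.$$
If $T_t\le h$, then $J\ge ti-h$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.2.* Let $k=\lceil H/\rho\rceil$ and $F=4\Lambda\Xi A^{k-1}$. Fix $\ell$ and put $n=H-\ell$. In each of two cases, we apply Lemma A.5 with a $t$ that satisfies $\rho-t\ge n/(4k)$.

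**Case $n\ge2k$.** Take $t=\rho-\lfloor n/(2k)\rfloor$. Then $tk\ge H-n/2=\ell+n/2$. Lemma A.7 with $i=k$ gives
$$\mathbb EY\le\Pr(T_t\le\ell-1)\le2F/n.$$

**Case $n<2k$.** Take $t=\rho-1\ge1$. Since $tk-(L-k)=\rho k-L\ge1$, Lemma A.7 gives $\Pr(T_t\le L-k)\le F$.

The event $\{\sigma<\ell,\ T_t>L-k\}$ lies in $\mathcal F_\sigma$, because $T_t=\sigma-1$ whenever $\sigma<\ell$. On this event we use the second bound on $Y$, and elsewhere the first. This gives
$$\mathbb EY\le F+\sum_{j=1}^{k-2}\mathbb E\bigl[d(x_{T_t+j})\,\mathbf 1\{T_t\le L-1-j\}\bigr].\tag{12}$$

For $1\le j\le k-2$, set $i=2k-1-j$. Then
$$ti\ge tk+k-1-j=\rho k-1-j\ge L-j.$$
Lemma A.7 therefore gives $\Pr(T_t\le L-1-j)\le4\Lambda\Xi A^{2k-2-j}$. By Cauchy–Schwarz, the bound $d^2\le2b_\rho$ and Lemma A.6, the $j$-th term of (12) is at most
$$\sqrt{4\Lambda\Xi A^{2k-2-j}\cdot2\Lambda A^j\Xi}\le F.$$
So $\mathbb EY\le kF$ in this case.

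**Summing over $\ell$.** Fewer than $2k$ values of $\ell$ fall in the second case. Hence
$$\sum_{\ell=1}^L\Delta_\ell\le56\sqrt{kH\Gamma}+2pF+2k^2F.$$
We have $k\le2H/\rho$. The hypothesis of the theorem implies $m\ge A^k$, so also $k\le2p$. The sum is thus
$$O\left(\sqrt{\frac{SAH^3(S+\iota)}{m\rho}}+\frac{S^3HA^k\iota p^6}{m}\right),$$
which is at most $\epsilon/2$ for a large enough $C$. ∎

## B Lower Bound

### B.1 Parallel Keys

The states are $1,\dots,S-1$ and an absorbing sink, with $s_0=1$. Draw independent uniform actions $K_0$ and $K_{i,h}$, for $1\le i<S$ and $1\le h<L$. Let $\eta=8\epsilon/\tau\le1$. The dynamics are as follows.

- At timestep $0$, the action $K_0$ leads to each non-sink state with probability $\eta/(S-1)$, and otherwise to the sink.
- At timestep $h\ge1$ in state $i$, the action $K_{i,h}$ keeps the agent in state $i$.
- Every other action leads to the sink.

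The reward is $1$ in non-sink states at the $\tau$ timesteps $j\rho+1,\dots,L$, and $0$ otherwise. It does not depend on the keys, and $V^\star=\eta\tau$.

We condition on the algorithm's internal randomness, so that all its policies are deterministic. We also give the algorithm extra information.

A node $(i,h)$ with $h\ge1$ is *settled* once $K_{i,h}$ has been played there, or at least $A/2$ distinct wrong actions have been played there. Timestep $0$ is declared settled after the first phase. At the end of each phase, we reveal the keys of all settled nodes.

Each observation at a timestep $h\ge1$ either identifies one key symbol or excludes one of its values. Between phases, the unrevealed symbols are therefore conditionally independent. Each is uniform on the actions not yet tried at its node, and there are more than $A/2$ of these.

Let $f_i$ be the first unsettled timestep of copy $i$, or $L$ if there is none. No later node of this copy has been visited, since a visit would have required playing the key at timestep $f_i$.

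### B.2 A Phase Uncovers Few Symbols

Put $n=m\eta/(S-1)$.

**Lemma B.1.** *Let $f$ and $f'$ be the values of $f_i$ before and after a phase. Conditional on the past,*
$$\mathbb E(f'-f-j)_+\le12n/A^{j+1}.$$

*Proof.* Along the state path $s_0,i,i,\dots$, each agent plays an action sequence that is determined by the past. Let $u\ge1$. To be in state $i$ at timestep $f+u$, the agent must enter copy $i$ and match the unrevealed symbols at timesteps $f,\dots,f+u-1$. This has probability at most
$$\frac\eta{S-1}\cdot\frac2A\cdot A^{-(u-1)}.$$
So at most $2n/A^u$ agents reach $(i,f+u)$ in expectation.

If $f'>f+u$, the previously unvisited node $(i,f+u)$ was settled in this phase. Then either some agent reached $(i,f+u+1)$, or at least $A/2$ agents reached $(i,f+u)$. Markov's inequality gives
$$\Pr(f'>f+u)\le\frac{2n}{A^{u+1}}+\frac{4n}{A^{u+1}}.$$
Summing over $u\ge j$ and using $A\ge2$ proves the lemma. ∎

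### B.3 Proof of Theorem 4.1

Let $X_i$ be the sum of $(f'-f-j)_+$ over all phases, for copy $i$. At the end, $f_i\le j\rho+X_i$, so $L-f_i\ge\tau-X_i$. By Lemma B.1, $\mathbb EX_i\le12\rho n/A^{j+1}$.

Suppose $f_i<L$. At least two values of $K_{i,f_i}$ remain possible. With conditional probability at least $1/2$, the output policy therefore prescribes a wrong action at that node. In that case it loses at least $\min\{\tau,L-f_i\}\ge\tau-X_i$ of the rewards in copy $i$. If instead $f_i=L$, then $\tau-X_i\le0$, and the same lower bound on the loss is trivial.

Each copy has weight $\eta/(S-1)$ in the optimal value. Averaging over the keys and the run,
$$\mathbb E\bigl[V^\star-V^{\hat\pi_r}\bigr]\ge\frac\eta2\left(\tau-\frac{12\rho n}{A^{j+1}}\right).$$
The suboptimality never exceeds $\eta\tau$. So correctness bounds the left side by $\epsilon+\eta\tau/8=\eta\tau/4$. Hence $n\ge\tau A^{j+1}/(24\rho)$, and
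$$m=\frac{(S-1)\,n}{\eta}\ge\frac{(S-1)\,\tau^2A^{j+1}}{192\,\rho\,\epsilon}.\qquad∎$$

## C Auxiliary Lemmas

**Lemma C.1 (Change of measure).** *If two kernels satisfy $R\preceq W$, then for all $\pi\in\Pi$ and $x\in\mathcal X$,*
$$q(x\mid\pi,R)\le e\,q(x\mid\pi,W)+1/M.$$

*Proof.* Let $x$ be at timestep $h$. For a path $\mathbf s=(s_0,\dots,s_h)$, let $R(\mathbf s)$ and $W(\mathbf s)$ be its probabilities under $\pi$ in the two kernels. Summing out $s_h,s_{h-1},\dots,s_1$ in turn and applying (3) each time gives
$$\sum_{\mathbf s:W(\mathbf s)>0}W(\mathbf s)\bigl(R(\mathbf s)/W(\mathbf s)\bigr)^p\le1.$$
Let $z=q(x\mid\pi,W)$. Hölder's inequality, applied to the paths that end at $x$, gives $q(x\mid\pi,R)\le z^{1-1/p}$. This is at most $ez$ if $z\ge e^{-p}$, and at most $e^{1-p}\le1/M$ otherwise. ∎

**Lemma C.2 (Soft thresholding).** *Let $Q$ be a distribution on $\mathcal S$, and let $W\ge0$ have mass in $[1-S\theta,1]$. If $(\sqrt{Q(s)}-\sqrt{W(s)})^2\le\theta/(2p)$ for all $s$, then*
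$$e^{-5S\theta}(Q-\theta)_+\preceq W.$$

*Proof.* Let $R=\min\{Q,(1+1/p)W\}$, coordinatewise. The inequality $(a+b)^2\le(1+1/p)a^2+(1+p)b^2$ gives $Q\le(1+1/p)W+\theta$. Hence $R\ge(Q-\theta)_+$.

Each coordinate of $R$ lies between those of $Q$ and $W$, so $(\sqrt R-\sqrt W)^2\le\theta/(2p)$. Also, $R$ has mass at most one and vanishes wherever $W$ does.

For $0\le z\le1+1/p$, the second derivative of $z^p$ is at most $ep^2$, and $(1+\sqrt z)^2\le5$. Taylor's theorem gives
$$z^p\le1+p(z-1)+8p^2(\sqrt z-1)^2.$$
Substitute $z=R(s)/W(s)$, multiply by $W(s)$, and sum over the support of $W$:
$$\sum_sW(s)\left(\frac{R(s)}{W(s)}\right)^p\le1+pS\theta+4pS\theta\le e^{5pS\theta}.$$
Thus $e^{-5S\theta}R\preceq W$, and decreasing the left side proves the lemma. ∎

**Lemma C.3 (Potential).** *Starting from $D\equiv1$, the gains of any $I$ consecutive greedy steps sum to at most $2|\mathcal X|\ln(1+I)$. The kernel may change between steps.*

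*Proof.* A step that adds the occupancy $q$ has gain $\sum_xq(x)/D(x)$, and each ratio lies in $[0,1]$. Since $z\le2\ln(1+z)$ on $[0,1]$, the gain is at most twice the increase in $\sum_x\ln D(x)$. This sum starts at $0$ and ends at no more than $|\mathcal X|\ln(1+I)$. ∎

**Lemma C.4 (Agrawal [1, Theorem I.3]).** *Let $\hat Q$ be the empirical distribution of $n$ i.i.d. samples from a distribution $Q$ on $S$ points. For $0\le\lambda<n$,*
$$\mathbb E\,e^{\lambda\,\mathrm{KL}(\hat Q\|Q)}\le(1-\lambda/n)^{-(S-1)}.$$
*In particular, Markov's inequality with $\lambda=n/2$ gives*
$$\Pr\bigl(\mathrm{KL}(\hat Q\|Q)>2(S+\iota)/n\bigr)\le e^{-\iota}.$$
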